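# Rerunning the Functional Mechanism: The Privacy Cost of a Bounded Objective

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The functional mechanism performs private regression by adding Laplace noise to the coefficients of an objective function. When the noisy objective has no minimum, the mechanism can be rerun until it has one. The known guarantee for this procedure is $2\epsilon$, where $\epsilon$ is the privacy cost of one run. We determine the order of the true overhead. Consider linear or truncated logistic regression with $d$ features in the unit ball, i.i.d. noise on the upper triangle of the quadratic form, and $\epsilon\le d$. We prove that, for sufficiently large databases, releasing the accepted objective costs
$$\epsilon\,\bigl(1+\Theta(d^{-1/4})\bigr)\qquad\text{as } d\to\infty .$$
Thus the factor of two disappears, although the acceptance probability can be $\exp(-\Theta(d^{3/2}))$. The upper bound follows from an inequality that holds for every acceptance rule. The matching lower bound uses a database on which many moderate constraints combine to force a large distortion of the noise in one direction. We also show that spherically symmetric noise reduces the relative overhead to $O(d^{-1/2})$.

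## 1. INTRODUCTION

Differentially private algorithms often produce invalid outputs, such as a negative count or an indefinite covariance matrix. A natural remedy is to discard the output and try again. This is not free, because the probability of obtaining a valid output depends on the data.

This paper studies the remedy for the *functional mechanism (FM)* of Zhang et al. [18]. FM perturbs the coefficients of a quadratic regression objective, which may leave the objective unbounded below. Lemma 5 of [18] shows that rerunning FM until the objective is bounded satisfies $2\epsilon$-differential privacy. Zhang et al. set the procedure aside because of this cost.

For a single coefficient, their bound is essentially exact. Suppose that we release $a=\sum_i x_i^2$, where $|x_i|\le1$, with Laplace noise of scale $1/\epsilon$, and rerun until the result is positive. A run is accepted with probability $1/2$ when $a=0$, and with probability $1-e^{-\epsilon}/2$ when $a=1$. Near zero, the two output densities have ratio $2e^\epsilon-1$, whose logarithm is $2\epsilon-O(\epsilon^2)$.

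With $d$ features, a $d\times d$ matrix must become positive definite, and acceptance can be exponentially rare. One might therefore expect the factor of two to persist. We ask: *how much privacy does rerunning actually cost?*

Let $\epsilon$ be the exact cost of one run, and $\epsilon^*$ the exact cost of the accepted objective. We assume features in the unit ball, the symmetric noise matrix of [18, Section 6.1], and $\epsilon\le d$. Our main result is that, for all sufficiently large $d$ and all database sizes above a threshold of order $d^4/\epsilon$,
$$1+10^{-4}\,d^{-1/4}\;\le\;\frac{\epsilon^*}{\epsilon}\;\le\;1+3.4\,d^{-1/4}.\tag{1}$$
The upper bound holds for every database size. Both bounds remain valid with the regularization recommended in [18].

The upper bound uses only the size of the acceptance probability. The lower bound says that positive definiteness is, up to a constant factor, as harmful as any event of that probability could be. This is not explained by the shape of the positive definite cone alone: for spherically symmetric noise of no larger variance, we prove a relative overhead of $O(d^{-1/2})$.

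Two restrictions should be noted. First, (1) is asymptotic, and its upper bound falls below $2$ only when $d$ exceeds one hundred. Second, the lower bound concerns the release of the noisy objective, which is the object that the privacy proof in [18] analyzes. If only its minimizer is released, we claim only the upper bound.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 proves the upper bound and extends it to objectives of higher degree. Section 5 proves the lower bound. Section 6 gives two ways to reduce the overhead, and Section 7 lists open problems.

## 2. RELATED WORK

Conditioning the Laplace mechanism [9] on a validity constraint has been studied in several forms. Holohan et al. [13] calibrate it for a scalar restricted to an interval, and the example above is of this type. Gong and Meng [10] condition private mechanisms on mandated invariants, and bound the resulting cost by $2\epsilon$ in general. The same factor appears when Liu and Talwar [14] repeat a mechanism until its score passes a threshold. Papernot and Steinke [16] analyze conditional sampling under Rényi privacy. Awan and Rao [1] show that the number of repetitions can itself leak information; we assume that it is hidden. To our knowledge, $2\epsilon$ is the best previous pure privacy bound for conditioning on positive definiteness.

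Our Lemma 2 is a form of the probability preservation property of concentrated and Rényi privacy [4, 15]. We include its short proof and do not claim the inequality as new. The main new ingredient of this paper is the construction showing that it has the right order for the positive definite cone.

Symmetric Laplace matrices are standard in private covariance estimation; see Dong et al. [7]. Recent work [8, 19] studies the optimal accuracy of covariance release under pure privacy, which is a different question from ours.

On the probabilistic side, a Gaussian symmetric matrix is positive definite with probability $\exp(-\Theta(d^2))$ [6]. Bordenave and Caputo [3] show that, for entries with exponential tails, large deviations of the spectrum have speed $d^{3/2}$ and are produced by a few large entries. We borrow this idea when bounding acceptance probabilities from below. Privacy additionally requires us to control how such a probability changes when one tuple is replaced.

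## 3. PRELIMINARIES

A database $D$ has $n$ tuples $(x_i,y_i)$, with $x_i\in\mathbb R^d$ and $|x_i|\le1$ in the Euclidean norm. Two databases are *neighbors* if they differ in one tuple.

**DEFINITION 1 (PRIVACY COST).** *The privacy cost of an algorithm $\mathcal A$ is the smallest $\epsilon$ such that $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]$ for all neighbors $D,D'$ and all measurable $S$.*

Both objectives in [18] have the form
$$f_D(\omega)=\omega^TM\omega+\alpha^T\omega+\beta,\qquad M=\sum_i x_ix_i^T .$$
For linear regression, $|y_i|\le1$, $\alpha=-2\sum_i y_ix_i$ and $\beta=\sum_i y_i^2$. For logistic regression, $y_i\in\{0,1\}$, and we multiply the second-order truncation by $8$. This gives $\alpha=\sum_i(4-8y_i)x_i$ and $\beta=8n\ln2$.

Let $W$ be a symmetric matrix whose entries on and above the diagonal are independent, with density $e^{-|w|}/2$. Algorithm 1 is the procedure that we study. Its stopping condition agrees almost surely with boundedness of the regularized objective. The value $\lambda=0$ gives plain rerunning, and [18] recommends $\lambda=4\sqrt2\,b$.

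---
**Algorithm 1** Rerun (database $D$, noise scale $b$, regularizer $\lambda\ge0$)

1. Set $M^*=M+bW$ with a fresh copy of $W$.
2. Obtain $\alpha^*,\beta^*$ by adding independent Laplace noise of scale $b$ to each entry of $\alpha,\beta$.
3. If $M^*+\lambda I\succ0$, return $(M^*,\alpha^*,\beta^*)$. Otherwise, go to Line 1.

---

Let $\Delta$ be the exact $L_1$ sensitivity of $\bigl((M_{ij})_{i\le j},\alpha,\beta\bigr)$, so that one run costs $\epsilon=\Delta/b$. The calibration in [18] uses an overestimate of $\Delta$. By working with exact costs, we separate that slack from the effect of rerunning. Table 1 collects our notation.

| Notation | Description |
|---|---|
| $\epsilon,\ \epsilon^*$ | privacy costs of one run and of Algorithm 1 |
| $\kappa$ | $1/b=\epsilon/\Delta$ |
| $\lVert A\rVert_1$ | $\sum_{i\le j}\lvert A_{ij}\rvert$ for a symmetric matrix $A$ |
| $\lVert A\rVert,\ \lVert A\rVert_F$ | operator and Frobenius norms |
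| $\langle A,B\rangle$ | $\operatorname{tr}(AB)$ |
| $Z(A)$ | $\Pr[A+W\succ0]$ |

**Table 1: Notation**

Let $d_0=2\lfloor d/2\rfloor$, and let $L$ and $R$ be disjoint sets of $d_0/2$ coordinates each. Define the unit vectors
$$x_+=\sqrt{\tfrac2{d_0}}\Bigl(\cos\tfrac\pi8\,\mathbf 1_L+\sin\tfrac\pi8\,\mathbf 1_R\Bigr),\qquad x_-=\sqrt{\tfrac2{d_0}}\Bigl(\sin\tfrac\pi8\,\mathbf 1_L-\cos\tfrac\pi8\,\mathbf 1_R\Bigr),$$
and put $\Gamma=x_+x_+^T-x_-x_-^T$.

**LEMMA 1.** *For $d\ge2$, we have $d/\sqrt2\le\|\Gamma\|_1\le\Delta\le d/\sqrt2+O(\sqrt d)$, and $\sum_i|\Gamma_{ii}|=\sqrt2$.*

PROOF. Every entry of $\Gamma$ indexed by $L\cup R$ has absolute value $\sqrt2/d_0$. This gives the diagonal sum and $\|\Gamma\|_1=(d_0+1)/\sqrt2$.

For any $x,x'$ in the unit ball, $G=xx^T-x'x'^T$ satisfies $\|G\|_F\le\sqrt2$ and $\sum_i|G_{ii}|\le2$. By Cauchy–Schwarz, $\|G\|_1\le d/\sqrt2+1$. The coefficients $\alpha,\beta$ contribute $O(\sqrt d)$. □

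A run is accepted with probability $Z(\kappa(M+\lambda I))$. The function $Z$ is increasing in the semidefinite order, and it is log-concave by Prékopa's theorem [17]. Shifting the Laplace density gives, for every symmetric $H$,
$$Z(A)\ge e^{-\|H\|_1}Z(A+H).\tag{2}$$

We also use three standard facts.

- **(F1)** $\|W\|/\sqrt d\to2\sqrt2$ in probability [2].
- **(F2)** We may write $W_{ij}=\sqrt{\xi_{ij}}\,g_{ij}$ for $i\le j$, where all variables are independent, $g_{ij}$ is standard Gaussian, and $\xi_{ij}$ is exponential with mean $2$.
- **(F3)** An $r\times m$ matrix with independent centered Gaussian entries of variances at most $\sigma^2$ has norm at most $\sigma(\sqrt r+\sqrt m+z)$ with probability at least $1-e^{-z^2/2}$. See [5]; unequal variances reduce to equal ones by Jensen's inequality.

## 4. UPPER BOUND

Section 4.1 treats arbitrary acceptance rules. Section 4.2 applies the result to Algorithm 1, and Section 4.3 to objectives of higher degree.

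### 4.1 Arbitrary Acceptance Rules

Fix a measurable set $K\subseteq\mathbb R^N$. Let $Z_K(q)$ be the probability that $q$, after the addition of i.i.d. Laplace noise of scale $b$, lies in $K$.

**LEMMA 2.** *If $Z_K(q')>0$ and $|q-q'|\le\delta b$, then*
$$\ln\frac{Z_K(q')}{Z_K(q)}\le\frac{\delta^2}2+\delta\sqrt{2\ln\frac1{Z_K(q')}} .$$

PROOF. Draw the output around $q'$, and let $\ell$ be the logarithm of the ratio of its density around $q'$ to its density around $q$. Put $\delta_j=|q_j-q_j'|/b$. Then $\ell$ is a sum of independent terms. The $j$-th term lies in $[-\delta_j,\delta_j]$ and has mean $\delta_j+e^{-\delta_j}-1\le\delta_j^2/2$.

By Jensen's inequality and Hoeffding's lemma, for all $\theta>0$,
$$\exp\bigl(\theta\,\mathbb E[\ell-\mathbb E\ell\mid K]\bigr)\le\frac{\mathbb E\,e^{\theta(\ell-\mathbb E\ell)}}{Z_K(q')}\le\frac{e^{\theta^2\delta^2/2}}{Z_K(q')}.$$
Optimizing over $\theta$ bounds $\mathbb E[\ell\mid K]$ by the right side of the claim. Finally,
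$$Z_K(q)/Z_K(q')=\mathbb E[e^{-\ell}\mid K]\ge e^{-\mathbb E[\ell\mid K]}.\qquad□$$

**THEOREM 1.** *Let a query have $L_1$ sensitivity $\Delta_1$ and $L_2$ sensitivity $\Delta_2$. Suppose that its Laplace release of scale $b$ lies in $K$ with probability at least $p>0$ on every database. Then rerunning until the release lies in $K$ costs at most*
$$\frac{\Delta_1}b+\frac{\Delta_2^2}{2b^2}+\frac{\Delta_2}b\sqrt{2\ln\frac1p}.$$

PROOF. On $K$, the output density is the Laplace density divided by $Z_K(q)$. For neighboring answers $q,q'$, the density ratio is therefore at most $e^{\Delta_1/b}Z_K(q')/Z_K(q)$. Apply Lemma 2. □

In other words, for moderate $\epsilon$, rerunning is nearly free whenever $1+\ln(1/p)$ is much smaller than $(\Delta_1/\Delta_2)^2$. The latter quantity measures the number of coefficients over which one tuple can spread its influence.

### 4.2 Application to Linear and Logistic Regression

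**THEOREM 2.** *For all sufficiently large $d$, all $0<\epsilon\le d$, all $\lambda\ge0$ and all $n$, we have $\epsilon^*\le\epsilon(1+3.4\,d^{-1/4})$.*

PROOF. Fix $\eta>0$, and apply (2) with $A=0$ and $H=(2\sqrt2+\eta)\sqrt d\,I$. By (F1), $Z(H)\to1$. Since $\eta$ is arbitrary,
$$-\ln Z(0)\le(2\sqrt2+o(1))\,d^{3/2}.\tag{3}$$

For two neighbors, the matrices $\kappa(M+\lambda I)$ have the form $A_0+\kappa xx^T$ and $A_0+\kappa x'x'^T$, with $A_0\succeq0$. The upper triangle of $xx^T$ has Euclidean norm at most $1$. By monotonicity and Lemma 2,
$$\ln\frac{Z(A_0+\kappa xx^T)}{Z(A_0+\kappa x'x'^T)}\le\ln\frac{Z(A_0+\kappa xx^T)}{Z(A_0)}\le\frac{\kappa^2}2+\kappa\sqrt{2\ln\frac1{Z(A_0)}} .\tag{4}$$
As in Theorem 1, $\epsilon^*-\epsilon$ is at most the supremum of the left side.

We have $Z(A_0)\ge Z(0)$, and $\kappa\le\sqrt2\,\epsilon/d$ by Lemma 1. By (3), the right side of (4) is at most
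$$\epsilon/d+\bigl((8\sqrt2)^{1/2}+o(1)\bigr)\,\epsilon\,d^{-1/4}.$$
The claim follows from $(8\sqrt2)^{1/2}<3.37$. □

### 4.3 Objectives of Higher Degree

In its general form, FM adds one independent Laplace variable to the coefficient of each monomial. Theorem 1 covers this form as well.

**COROLLARY 1.** *Fix an even $J\ge2$. Let the cost of a tuple be a monic polynomial of degree $J$ in $x^T\omega$, whose other coefficients are bounded functions of the label, independent of $d$. Perturb every monomial coefficient, and rerun until the objective is bounded below. If one run costs $\epsilon\le d$, then the accepted objective costs at most*
$$\epsilon\Bigl(1+O\bigl(d^{-(J-1)/4}(\ln d)^{1/4}\bigr)\Bigr).$$

PROOF. The coefficient vector of $(x^T\omega)^j$ has Euclidean norm at most $\sqrt{j!}$, so $\Delta_2=O(1)$. Comparing $x=\mathbf 1/\sqrt d$ with $x=0$ gives $\Delta_1\ge d^{J/2}$.

With probability $1-o(1)$, all the variances in (F2) are $O(\ln d)$. Given this event, the degree-$J$ part of the noise has variance $O(b^2\ln d)$ at each unit vector. A union bound over a $1/(2J)$-net shows that, with probability at least $1/2$, it is smaller in absolute value than $\rho=O(b\sqrt{d\ln d})$ on the whole sphere.

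The true degree-$J$ part is nonnegative. Hence, adding $\rho|\omega|^J$ to such noise makes the objective bounded. This shift has coefficient $L_1$ norm $\rho\,d^{J/2}$. As in (2), we obtain $\ln(1/p)=O(d^{(J+1)/2}\sqrt{\ln d})$, and Theorem 1 applies. □

## 5. A MATCHING LOWER BOUND

This section proves that the exponent in Theorem 2 is exact. Throughout, $d$ is sufficiently large and $\lambda'=\lambda/b\le d^{1/4}$. All error terms are uniform in $\epsilon$ and $\lambda$.

### 5.1 Construction

The hard database has large curvature outside a subspace spanned by three kinds of vectors.

- The vectors $c_i$ have moderate curvature. The noise couples them to the vectors $u_p$, which have none. Acceptance then requires the noise to be strongly positive along every $u_p$.
- The cheapest way to lift $u_p$ is to make one particular off-diagonal entry very negative.
- All these entries together create a large negative curvature along one vector $v$. Undoing this damage is expensive, unless the data supply curvature along $v$. The tuple $x_+$ does so, and $x_-$ does not.

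We now give the details. Set
$$m=\lfloor d^{2/3}\rfloor,\qquad k=2\Bigl\lfloor\frac d{4m}\Bigr\rfloor-2,\qquad r=\lfloor d/8\rfloor,\qquad s=\frac{d^{-1/8}}{10}.$$

Choose disjoint groups $G_1,\dots,G_m\subseteq L$ of size $k+2$, and mark two coordinates $i_p,j_p$ in each $G_p$. Let $P$ be the set of marked coordinates, and $B$ the set of unmarked coordinates in the groups. The vector $u_p$ equals $1$ at $i_p$ and $-1$ at $j_p$. It equals $1/2$ on half of the other coordinates of $G_p$, $-1/2$ on the other half, and $0$ outside $G_p$. Write $\nu=|u_p|^2=2+k/4$. Then
$$|B|=(1+o(1))\,d/2,\qquad m\nu=(1+o(1))\,d/8 .$$

Next, choose $r$ disjoint pairs in $R$. For the $i$-th pair $\{a,a'\}$, let $c_i=(e_a-e_{a'})/\sqrt2$. Let $C$ be the union of these pairs, and $V=R\setminus C$. Define
$$v=\mathbf 1_P+s\mathbf 1_B+s'\mathbf 1_V,\qquad s'=\tan\tfrac\pi8\cdot\frac{2m+s|B|}{|V|}.$$
Since $|V|=(1+o(1))d/4$ and $2\tan\frac\pi8<1$, we have $0<s'<s$.

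The vectors $c_i,u_p,v$ are mutually orthogonal, and all are orthogonal to $x_-$. The vectors $c_i,u_p$ are also orthogonal to $x_+$. From $x_+^Tv\ge\sqrt{2/d}\,\cos\frac\pi8\cdot s|B|$ and the definition of $v$,
$$(x_+^Tv)^2\ge0.004\,d^{3/4},\qquad|v|^2\le0.01\,d^{3/4}.\tag{5}$$

Let $E$ be the span of the $c_i$, the $u_p$ and $v$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. The hard matrix is
$$A=19\sqrt d\,\sum_{i=1}^rc_ic_i^T+2d^2\,\Pi .$$

### 5.2 Acceptance on the Hard Matrix

We first need an inequality that removes the dependence on the off-diagonal entries of a matrix.

**LEMMA 3.** *Let $g\in\mathbb R^r$ have independent coordinates, each a scale mixture of centered Gaussians. For every $S\succ0$ and $\theta>0$,*
$$\mathbb E\exp(-\theta g^TS^{-1}g)\le\prod_i\mathbb E\exp(-\theta g_i^2/S_{ii}).$$

PROOF. Condition on the variances, and let $Q$ be $2\theta$ times the diagonal covariance matrix. The left side becomes $(\det(S+Q)/\det S)^{-1/2}$. Expanding in principal minors,
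$$\det(S+Q)=\sum_{T\subseteq[r]}\det S_{T^c}\prod_{i\in T}Q_{ii}.$$
The inequalities of Fischer and Hadamard give $\det S\le\det S_{T^c}\prod_{i\in T}S_{ii}$. Hence
$$\det(S+Q)/\det S\ge\prod_i(1+Q_{ii}/S_{ii}).$$
This is the claim for fixed variances. Now average over the independent variances. □

**LEMMA 4.** $-\ln Z(A+\lambda'I)\ge0.001081\,d^{3/2}$.

PROOF. Let $O=A+\lambda'I+W$, and define
$$S=(c_i^TOc_j)_{i,j\le r},\qquad g_p=(c_i^TWu_p)_{i\le r},\qquad Y=0.7\sum_pu_pu_p^T+0.25\,vv^T .$$
Note that $c_i^TOu_p=c_i^TWu_p$ and $AY=0$.

Suppose that $O\succ0$. Then $S\succ0$ and $v^TOv\ge0$, and Schur complements give $u_p^TOu_p\ge g_p^TS^{-1}g_p$. Therefore
$$\langle Y,W\rangle+\lambda'\operatorname{tr}Y=\langle Y,O\rangle\ge0.7\sum_pg_p^TS^{-1}g_p .$$

The objects $\langle Y,W\rangle$, $S$ and $(g_p)_p$ depend on disjoint sets of entries of $W$: those with zero, two and one indices in $C$, respectively. They are thus independent, and
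$$Z(A+\lambda'I)\le e^{\lambda'\operatorname{tr}Y}\cdot\mathbb E\,e^{\langle Y,W\rangle}\cdot\mathbb E\Bigl[\mathbf 1_{S\succ0}\prod_pe^{-0.7\,g_p^TS^{-1}g_p}\Bigr].\tag{6}$$
We bound the three factors in turn.

*First factor.* Since $\operatorname{tr}Y=O(d)$, its logarithm is $O(d^{5/4})$.

*Second factor.* The Laplace moment generating function gives
$$\ln\mathbb E\,e^{\langle Y,W\rangle}=-\sum_i\ln(1-Y_{ii}^2)-\sum_{i<j}\ln(1-4Y_{ij}^2),$$
provided that every argument of a logarithm is positive. In our case, all diagonal entries of $Y$ lie in $[0,0.95]$. We have $Y_{i_pj_p}=-0.45$, and every other off-diagonal entry has absolute value at most $0.35+o(1)$. The arguments are therefore bounded away from zero.

We split the nonzero entries into three classes.

- The entries on the diagonal, within $P\times P$, or within one group number $O(d+m^2+mk^2)=O(d^{4/3})$. Each contributes $O(1)$.
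- The other entries with one index in $P$ are at most $s/4$. Together they contribute $O(mds^2)=O(d^{17/12})$.
- There remain at most $d^2/2$ entries above the diagonal, each in $[0,s^2/4]$. They contribute at most $(1+o(1))s^4d^2/8$.

Hence, the logarithm of the second factor is at most $(0.0000125+o(1))\,d^{3/2}$.

*Third factor.* The $rm$ coordinates of $g_1,\dots,g_m$ are i.i.d., and each is a Gaussian scale mixture by (F2). Let $g$ denote one of them. It is a weighted sum of independent Laplace variables, with $\mathbb Eg^2=2\nu$ and $\mathbb Eg^4\le24\nu^2$.

For $z>0$, put $\phi(z)=\mathbb E\exp(-0.7g^2/z)$. This function is increasing and at most $1$. Apply Lemma 3 given $S$, and use the independence of the diagonal entries of $S$. The third factor is at most
$$\Bigl(\phi(20\sqrt d)^m+\Pr[S_{11}>20\sqrt d]\Bigr)^r.\tag{7}$$

We have $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\nu/\sqrt d\to0$. Consequently,
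$$\phi(20\sqrt d)^m\le\exp\Bigl(-(1-o(1))\frac{1.4\,m\nu}{20\sqrt d}\Bigr)=\exp\Bigl(-(1-o(1))\frac{7\sqrt d}{800}\Bigr).$$
Moreover, $S_{11}=19\sqrt d+\lambda'+c_1^TWc_1$, and $\mathbb E\exp(c_1^TWc_1/2)=(16/15)^2(4/3)<2$. The probability in (7) is thus at most $2e^{-(\sqrt d-\lambda')/2}$, which is smaller than our bound on the first term.

Since $r=(1+o(1))d/8$, the logarithm of the third factor is at most $-(7/6400-o(1))\,d^{3/2}$. The lemma follows from (6), because $7/6400-0.0000125=0.00108125$. □

### 5.3 Acceptance after a Shift

We now move $A$ in the direction $\Gamma$. This supplies curvature along $v$, and so makes the cheap way of lifting the $u_p$ available.

**LEMMA 5.** *For $t=d^{3/4}$, we have $-\ln Z(A+\lambda'I+t\Gamma)\le0.001001\,d^{3/2}$.*

PROOF. By monotonicity, we may take $\lambda'=0$. Put $\gamma=0.016\sqrt d$. Let $H$ be the symmetric matrix with $H_{i_pj_p}=H_{j_pi_p}=-\gamma\nu/2$ for every $p$, and zeros elsewhere. Then
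$$\|H\|_1=m\nu\gamma/2=(0.001+o(1))\,d^{3/2}.$$
By (2), it suffices to prove that $A+t\Gamma+H+W\succ0$ with probability $1-o(1)$.

Write $\hat u_p=u_p/\sqrt\nu$ and $\hat v=v/|v|$. In the orthonormal basis $(c_i,\hat u_p,\hat v)$ of $E$, the quadratic form of $A+t\Gamma+H$ is diagonal. Its entries are $19\sqrt d$ on each $c_i$, $\gamma$ on each $\hat u_p$, and
$$\zeta=\frac{t\,(x_+^Tv)^2-m\nu\gamma}{|v|^2}\ge0.1\,d^{3/4}$$
on $\hat v$. The last inequality uses (5) and $m\nu\gamma=(0.002+o(1))d^{3/2}$.

Define $X_{ip}=c_i^TW\hat u_p$ and $U_{pq}=\hat u_p^TW\hat u_q$. We claim that, with probability $1-o(1)$,
$$\|W\|\le3\sqrt d,\qquad\|X\|^2\le(1+o(1))\,d/4,\qquad\|U\|=o(\sqrt d).\tag{8}$$

The first bound follows from (F1). For the others, condition on the variances in (F2). The entries of $X$ become independent Gaussians, as do those of the upper triangle of $U$.

The variance of $X_{ip}$ is a weighted average of independent exponentials of mean $2$, with weights $O(1/k)$. By Bernstein's inequality, it exceeds $2+k^{-1/4}$ with probability $\exp(-\Omega(\sqrt k))$. A union bound and (F3), together with $m=o(r)$, give $\|X\|^2\le(2+o(1))r$.

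Also, all $\xi_{ij}$ are at most $6\ln d$ with probability $1-o(1)$. The entries of $U$ then have variance at most $12\ln d$. Applying (F3) to the two triangular parts of $U$ gives $\|U\|=O(\sqrt{m\ln d})$. This proves (8).

Assume (8), and take $e=\sum_iz_ic_i+\sum_pw_p\hat u_p+\tau\hat v\in E$. Then
$$\begin{aligned}e^T(A+t\Gamma+H+W)e\ \ge\ &16\sqrt d\,|z|^2-2\|X\|\,|z|\,|w|+(0.016-o(1))\sqrt d\,|w|^2\\&-6\sqrt d\,|\tau|\sqrt{|z|^2+|w|^2}+(\zeta-3\sqrt d)\,\tau^2 .\end{aligned}$$
Since $16\cdot0.016>1/4$, the first three terms sum to at least $c\sqrt d\,(|z|^2+|w|^2)$ for an absolute constant $c>0$. The fourth term is at least
$$-\tfrac c2\sqrt d\,(|z|^2+|w|^2)-\tfrac{18}c\sqrt d\,\tau^2 .$$
As $\zeta/\sqrt d\to\infty$, the whole expression is at least $|e|^2$.

Finally, $A+t\Gamma+H+W-2d^2\Pi$ has norm at most $d$, since $\|H\|=O(d^{5/6})$. For $e\in E$ and $f\in E^\perp$, the quadratic form at $e+f$ is therefore at least
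$$|e|^2-2d\,|e|\,|f|+(2d^2-d)\,|f|^2,$$
which is positive unless $e=f=0$. □

### 5.4 The Neighbor Databases

**THEOREM 3.** *For all sufficiently large $d$, all $0<\epsilon\le d$, all $0\le\lambda\le b\,d^{1/4}$ and all $n\ge2d^3b+d+1$, we have $\epsilon^*\ge\epsilon(1+10^{-4}d^{-1/4})$.*

PROOF. We have $\kappa\le\sqrt2$ and $x_-\in E^\perp$, so $bA-x_-x_-^T\succeq0$. This matrix has trace at most $2d^3b$. By its spectral decomposition, it is a sum of at most $2d^3b+d$ matrices $xx^T$ with $|x|\le1$.

Let $D$ consist of these vectors and $x_-$, padded with zero vectors, with all labels equal to $0$. Let $D'$ be obtained by replacing $x_-$ with $x_+$. The matrices $M/b$ of $D$ and $D'$ are $A$ and $A+\kappa\Gamma$, respectively.

The function $\psi(\tau)=\ln Z(A+\lambda'I+\tau\Gamma)$ is concave, and $\kappa\le t$. Lemmas 4 and 5 give
$$\psi(\kappa)-\psi(0)\ge\frac\kappa t\bigl(\psi(t)-\psi(0)\bigr)\ge8\cdot10^{-5}\,\kappa\,d^{3/4}.\tag{9}$$

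At an accepted value $O$ of $M^*/b$, the logarithm of the ratio of the densities under $D$ and $D'$ is
$$\|O-A-\kappa\Gamma\|_1-\|O-A\|_1+\psi(\kappa)-\psi(0).\tag{10}$$
Consider the matrices $O\succ0$ such that $(O-A)_{ij}\Gamma_{ij}<0$ whenever $i<j$ and $\Gamma_{ij}\ne0$. They form an open set, which is nonempty because the diagonal of $O$ can be made large. On this set, Lemma 1 gives
$$\|O-A-\kappa\Gamma\|_1-\|O-A\|_1\ge\kappa\Bigl(\|\Gamma\|_1-2\sum_i|\Gamma_{ii}|\Bigr)\ge\kappa\bigl(\Delta-O(\sqrt d)\bigr).$$
Combining this with (9) and (10),
$$\frac{\epsilon^*}\epsilon\ge1+\frac{8\cdot10^{-5}d^{3/4}-O(\sqrt d)}\Delta=1+\bigl(8\sqrt2\cdot10^{-5}-o(1)\bigr)d^{-1/4}.$$
Since $8\sqrt2>10$, the theorem follows. □

Theorems 2 and 3 establish (1). In the same setting, (3) and Lemma 4 show that the worst-case expected number of runs is $\exp(\Theta(d^{3/2}))$. The obstacle to literal rerunning in high dimension is thus its running time, and not its privacy.

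## 6. REDUCING THE OVERHEAD

The overhead can be lowered by changing either the regularizer or the noise.

### 6.1 Regularization

Suppose that $\lambda\ge3b\sqrt d$ and $\epsilon\le d$. By (F1), the matrix $A_0$ in (4) satisfies $Z(A_0)\ge1/2$ for large $d$. It follows from (4) that $\epsilon^*\le\epsilon(1+3/d)$. Some restriction on $\lambda$ in Theorem 3 is therefore necessary. The drawback is that every database now receives a ridge term as large as the noise matrix, including databases that need none.

### 6.2 Spherical Noise

Alternatively, replace $bW$ in Line 1 by a symmetric matrix with density proportional to $\exp(-\epsilon\|\cdot\|_F/\sqrt2)$. This is the Frobenius case of the $K$-norm mechanism [12]. Line 2 is unchanged, with $b=\Delta/\epsilon$.

Put $N=d(d+1)/2$. The off-diagonal entries of the new noise have variance $(N+1)/\epsilon^2$, and the diagonal entries have twice that variance. Asymptotically, neither exceeds the variance $2b^2\sim d^2/\epsilon^2$ of the original noise.

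**THEOREM 4.** *For all $d\ge2$, $\epsilon>0$, $\lambda\ge0$ and $n$, the modified algorithm costs at most $\epsilon(1+O(d^{-1/2}))$, with an absolute implied constant.*

PROOF. The coefficients $\alpha^*,\beta^*$ cost $O(\sqrt d)/b=O(\epsilon d^{-1/2})$. One run for $M^*$ costs at most $\epsilon$, because $M$ has Frobenius sensitivity $\sqrt2$. It remains to control the acceptance probability.

Rescale so that the noise $G$ has density $h(G)\propto e^{-\|G\|_F}$, and put $\varrho=\|G\|_F$. For $A\succeq0$, let $\tilde Z(A)=\Pr[A+G\succ0]$, and let $\mathbb E_A$ denote expectation conditioned on this event. Differentiating under the integral gives
$$Y:=\nabla\ln\tilde Z(A)=\mathbb E_A[G/\varrho].$$
By monotonicity, $Y\succeq0$. We will show that $\|Y\|=O(d^{-1/2})$ for all $A\succeq0$. Integrating this bound from $A_0$ to $A_0+(\epsilon/\sqrt2)xx^T$, and using the first inequality in (4), then proves the theorem.

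Let $v$ be a unit eigenvector of $Y$ for its largest eigenvalue $y$. We use the invariance of the cone under congruence, as in the Stein–Haff identity [11]. With $T=I+\tau vv^T$, the map $O\mapsto TOT$ has Jacobian $(1+\tau)^{d+1}$. Hence
$$\tilde Z(A)=(1+\tau)^{d+1}\int_{O\succ0}h(TOT-A)\,dO .$$
Differentiating at $\tau=0$ gives
$$\frac{d+1}2=\mathbb E_A\frac{v^TG(A+G)v}\varrho=y\,v^TAv+\mathbb E_A\frac{|Gv|^2}\varrho .$$
The first term on the right is nonnegative. By Cauchy–Schwarz,
$$y^2\le\Bigl(\mathbb E_A\frac{|Gv|}\varrho\Bigr)^2\le\frac{d+1}2\,\mathbb E_A\,\varrho^{-1}.\tag{11}$$

The radius $\varrho$ has the Gamma distribution with shape $N$, and $G/\varrho$ is a normalized Gaussian orthogonal matrix. By (F3), there is an absolute constant $c_0$ with $\Pr[\|G\|<c_0d^{3/2}]\ge1/2$. Shifting the noise by $c_0d^{3/2}I$, whose Frobenius norm is $c_0d^2$, gives $\tilde Z(A)\ge e^{-c_0d^2}/2$.

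Since $\mathbb E\,\varrho^{-N/2}$ is a ratio of Gamma functions, Stirling's formula gives $(\mathbb E\,\varrho^{-N/2})^{2/N}=O(1/N)$. By Jensen's inequality,
$$\mathbb E_A\,\varrho^{-1}\le\Bigl(\frac{\mathbb E\,\varrho^{-N/2}}{\tilde Z(A)}\Bigr)^{2/N}=O(d^{-2}).$$
Substituting into (11) yields $y=O(d^{-1/2})$. □

## 7. CONCLUSION AND FUTURE WORK

Rerunning the functional mechanism does not double its privacy cost in high dimension. With features in the unit ball, the symmetric Laplace noise of [18], $\epsilon\le d$ and sufficiently many tuples, the relative overhead of releasing the accepted objective is $\Theta(d^{-1/4})$. With spherical noise, it is $O(d^{-1/2})$.

Three questions remain. First, the constants in (1) are far apart, and we do not know whether $d^{1/4}(\epsilon^*/\epsilon-1)$ converges. Second, Section 5 exploits the fact that one off-diagonal entry of $W$ can do the work of two diagonal entries at half the cost. This advantage vanishes when one Laplace variable is attached to each monomial, so Corollary 1 may not be tight, even for $J=2$. Third, it would be interesting to determine the exact cost when only the minimizer of the accepted objective is published.

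## REFERENCES

[1] J. Awan and V. Rao. Privacy-aware rejection sampling. *JMLR*, 24, 2023.

[2] Z. D. Bai and Y. Q. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. *Ann. Probab.*, 16, 1988.

[3] C. Bordenave and P. Caputo. A large deviation principle for Wigner matrices without Gaussian tails. *Ann. Probab.*, 42, 2014.

[4] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

[5] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[6] D. S. Dean and S. N. Majumdar. Large deviations of extreme eigenvalues of random matrices. *Phys. Rev. Lett.*, 97, 2006.

[7] W. Dong, Y. Liang, and K. Yi. Differentially private covariance revisited. arXiv:2205.14324, 2022.

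[8] T. d'Orsi and G. Novikov. On purely private covariance estimation. arXiv:2510.26717, 2025.

[9] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[10] R. Gong and X.-L. Meng. Congenial differential privacy under mandated disclosure. In *FODS*, 2020.

[11] L. R. Haff. An identity for the Wishart distribution with applications. *J. Multivariate Anal.*, 9, 1979.

[12] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[13] N. Holohan, S. Antonatos, S. Braghin, and P. Mac Aonghusa. The bounded Laplace mechanism in differential privacy. *J. Privacy and Confidentiality*, 10, 2020.

[14] J. Liu and K. Talwar. Private selection from private candidates. In *STOC*, 2019.

[15] I. Mironov. Rényi differential privacy. In *CSF*, 2017.

[16] N. Papernot and T. Steinke. Hyperparameter tuning with Rényi differential privacy. In *ICLR*, 2022.

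[17] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

[18] J. Zhang, Z. Zhang, X. Xiao, Y. Yang, and M. Winslett. Functional mechanism: Regression analysis under differential privacy. *PVLDB*, 5(11), 2012.

[19] Settling pure differentially private covariance estimation. arXiv:2612.11336, 2026.
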